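\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Sharp polynomial recurrence for reliability systems with dependent elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed by a system of dependent repairable elements to reach a state in which all elapsed times are small. All intensities are assumed locally bounded. For two elements with intensities at least $\gamma/(1+x_k)$, where $x_k$ is the elapsed time, the moment of order $p>0$ is finite for every such system if and only if $p<\min(\gamma,2\gamma-1)$. This follows from a theorem for any number of elements, which bounds the hitting time of a large compact set by an explicit random variable under conditions on sums of intensities only. If the intensities are also locally bounded away from zero and $\sum_{k=1}^n x_k\lambda_k$ has a finite limit greater than $n-1$ at infinity, this variable gives the limit law for distant initial states, however the load is shared.
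\end{abstract}

\section{Introduction}

Each of the $n$ elements of a reliability system alternates between work and repair. The \emph{age} $x_k$ of element $k$ is the time since its last switch. Its switching intensity $\lambda_k$ may depend on the states and ages of all the elements. We are interested in the first time $\tau_K$ at which $|x|=x_1+\dots+x_n\le K$.

Veretennikov \cite{V} studied the case $n=2$ under the condition
\begin{equation}\label{low}
\lambda_k\ge\frac{\gamma}{1+x_k},\qquad k=1,2,
\end{equation}
with bounded intensities. For $\gamma>2$ his theorem gives a finite mean of $\tau_K$ with large $K$, and a unique stationary distribution. For $p>1$ and large $K$ it gives $\E\tau_K^p\le C(1+|x|)^m$ if $\gamma>2m>4p-2$. Its third part states such a bound for arbitrary $K$ under $\gamma>2m>2p$.

Zverkina treated intensities bounded away from zero and infinity in \cite{Z1}. Her later papers \cite{Z2,Z3} obtain ergodicity and polynomial convergence for more general lower envelopes of the intensities. They require the distribution defined by the envelope to have a second moment, which for (\ref{low}) again means $\gamma>2$.

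We find the exact conditions for the class (\ref{low}), assuming only that the intensities are locally bounded (Theorem~\ref{T3}). For every $K>0$,
\[
\E\tau_K^p\le C(1+|x|)^p\qquad\mbox{if}\quad 0<p<\min(\gamma,2\gamma-1).
\]
Neither the range of $p$ nor the power of $1+|x|$ can be improved. All systems of the class reach $\{|x|\le K\}$ almost surely if and only if $\gamma\ge1/2$, and all have a stationary distribution if and only if $\gamma>1$.

The main result, Theorem~\ref{T1}, goes beyond this class. It holds for any $n$, and for large $K$ it needs no lower bound on individual intensities like (\ref{low}). For example, if $\kappa>0$ and $\sum_kx_k\lambda_k\ge\kappa+n-1$ for $|x|>K$, then $\tau_K$ is stochastically smaller than
\begin{equation}\label{zeta}
\zeta_\kappa(x):=\frac{x_1\xi_1+\dots+x_n\xi_n}{G_\kappa}.
\end{equation}
Here $x$ is the initial age vector, the $\xi_k$ are standard exponential variables, $G_\kappa$ has density $s^{\kappa-1}e^{-s}/\Gamma(\kappa)$, and all are independent. Theorem~\ref{T2} gives lower bounds under the reversed inequality, and conditions under which (\ref{zeta}) is the exact limit law.

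Some ingredients have known counterparts. For the first common point of two \emph{independent} discrete renewal processes, the exponent $\min(\gamma,2\gamma-1)$ appears, with precise asymptotics, in Alexander and Berger \cite{AB}. Passage-time moments for processes with asymptotically zero drift are studied by semimartingale methods in \cite{AIM}, following Lamperti, and inverse gamma limits for such chains on the half-line appear in \cite{BK}. The link between the age of a Bessel excursion and a squared Bessel process, through multiplication by an exponential variable, is classical; see \cite{CPY} for intertwinings of this kind. The observation behind the present paper is that the same averaging works for dependent elements, because it makes the generator depend on the intensities only through $\sum_kx_k\lambda_k$.

\section{Setting}

Let $N=\{1,\dots,n\}$ and ${\cal S}=\{0,1\}^n\times\R_+^n$. In a state $Z=(i,x)$, element $k$ works if $i_k=0$, is under repair if $i_k=1$, and has age $x_k$. All ages grow at unit speed. With intensity $\lambda_k(Z)$ the variable $i_k$ changes and $x_k$ is reset to zero. We write $Z_t$ for the process and $X_t$ for its age vector. Under $\Pp_Z$ the initial state is $Z=(i,x)$. For $K>0$ let
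\[
\tau_K:=\inf(t\ge0:\ |X_t|\le K).
\]

\subsection*{Assumptions and notations}

The first assumption is always in force. The second is used only where stated.
\begin{itemize}
\item[(A1)] The functions $\lambda_k\ge0$ are Borel and bounded on bounded sets.
\item[(A2)] The functions $\lambda_k$ are bounded away from zero on bounded sets.
\end{itemize}

The vector $x^k$ is $x$ with its $k$th coordinate replaced by zero. For $A\subset N$, the vector $x_A$ is $x$ with all coordinates outside $A$ replaced by zero. The ordered ages are $x_{(1)}\ge\dots\ge x_{(n)}$. Ties are broken by the numbers of the elements, so the ranking is constant between switches. We put ${\bf 1}=(1,\dots,1)$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

For nonempty $A\subset N$ define
\[
\kappa_A(Z):=1+\sum_{k\in A}\bigl(x_k\lambda_k(Z)-1\bigr).
\]
A sequence of states \emph{escapes through $A$} if the ages in $A$ tend to infinity and the other ages stay bounded. Let
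\[
\kappa_*:=\inf\Bigl\{\liminf_{m\to\infty}\kappa_A(Z^{(m)}):\ A\ne\emptyset,\ (Z^{(m)})\mbox{ escapes through }A\Bigr\}.
\]
In particular,
\begin{equation}\label{env}
\lambda_k\ge\frac{\gamma_k}{1+x_k}\ \ (k\in N)\quad\Longrightarrow\quad
\kappa_*\ge\min_{A\ne\emptyset}\Bigl(1+\sum_{k\in A}(\gamma_k-1)\Bigr).
\end{equation}

\subsection*{Construction and extended generator}

Take independent Poisson point processes $\Pi_k$ of unit intensity on $\R_+^2$. Element $k$ switches at time $s$ if $\Pi_k$ has a point $(s,v)$ with $v\le\lambda_k(Z_{s-})$. Since $|X_t|\le|x|+nt$, assumption (A1) implies that the number of switches in a bounded time interval has finite mean. The process is piecewise deterministic and strong Markov \cite{D}.

Our Lyapunov functions $h(t,x)$ depend on the ages and on the \emph{remaining} time $t>0$. Accordingly, put
\[
Dh(t,x):=\frac{d}{ds}h(t-s,x+s{\bf 1})\Big|_{s=0+},\qquad
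Lh:=Dh+\sum_k\lambda_k(Z)\bigl(h(t,x^k)-h(t,x)\bigr).
\]
Let $O\subset\R_+^n$ be relatively open and preserved by the shifts $x\mapsto x+s{\bf 1}$, $s\ge0$. Let $\sigma$ be the exit time of $X$ from $O$. Suppose that $h$ is Borel and bounded on bounded sets, and that $s\mapsto h(t-s,x+s{\bf 1})$ is monotone and locally absolutely continuous on $[0,t)$ for $x\in O$. Then Dynkin's formula holds:
\begin{equation}\label{dyn}
\E_Zh(T-t\wedge\sigma,X_{t\wedge\sigma})=h(T,x)+\E_Z\int_0^{t\wedge\sigma}Lh(T-s,Z_s)\,ds,\qquad t<T.
\end{equation}
It follows by integrating between switches and compensating the jumps. By monotonicity, the integral of $|Dh|$ between two switches is bounded, so all terms are integrable. All ages are positive at almost every time, so $Lh$ needs to be computed only at points with positive coordinates.

\section{Recurrence of the process}

For $\kappa>0$ let $S_x:=\sum_kx_k\xi_k$ and
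\[
u(t,x)=u_\kappa(t,x):=\Pp(\zeta_\kappa(x)>t)=\Pp(S_x>tG_\kappa).
\]
This is the basic Lyapunov function. It is continuous in $(\kappa,t,x)$, symmetric and nondecreasing in the ages, and $u(ct,cx)=u(t,x)$. Keeping only the oldest element gives the first inequality below, and $\Pp(G_\kappa<s)\le s^\kappa/\Gamma(\kappa+1)$ gives the second:
\begin{equation}\label{ub}
\Bigl(\frac{x_{(1)}}{t+x_{(1)}}\Bigr)^\kappa\le u(t,x)\le C(n,\kappa)\Bigl(\frac{|x|}{t}\Bigr)^\kappa.
\end{equation}

\begin{theorem}\label{T1}
Let $\kappa>0$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\kappa_N(Z)\ge\kappa$ whenever $|x|>K_0$, for some $K_0>0$;
\item[(b)] $\kappa<\kappa_*$.
\end{itemize}

1. (Large $K$) There is $K_0$, in case (a) the given one, such that for all $K\ge K_0$, $Z\in{\cal S}$ and $t>0$,
\begin{equation}\label{dom}
\Pp_Z(\tau_K>t)\le\Pp(\zeta_\kappa(x)>t).
\end{equation}
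Consequently,
\begin{equation}\label{mom}
\E_Z\tau_K^p\le\frac{\Gamma(\kappa-p)}{\Gamma(\kappa)}\,\E S_x^p,\qquad0<p<\kappa.
\end{equation}

2. (Any $K$) Under (A2), for every $K>0$ and $0<p<\kappa$ there is $C$ such that for all $Z$ and $t>0$,
\begin{equation}\label{any}
\Pp_Z(\tau_K>t)\le C\Bigl(\frac{1+|x|}{t}\Bigr)^\kappa,\qquad\E_Z\tau_K^p\le C(1+|x|)^p.
\end{equation}

3. (Case $\kappa>1$) Under (A2), if $\kappa>1$, the process has exactly one stationary distribution.
\end{theorem}

\begin{remark}
For $p=1<\kappa$, the bound (\ref{mom}) is $\E_Z\tau_K\le|x|/(\kappa-1)$. For two elements with $x_1\ne x_2$,
\[
\E S_x^p=\Gamma(p+1)\,\frac{x_1^{p+1}-x_2^{p+1}}{x_1-x_2}.
\]
\end{remark}

\noindent{\bf Proof. 0.} We first compute the action of $L$ on $u$, using two elementary identities. If $b>0$ and $f$ is bounded, monotone and locally absolutely continuous on $[a,\infty)$, then
\begin{equation}\label{ibp}
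\E f(a+b\xi_1)-f(a)=\int_0^\infty f'(a+s)e^{-s/b}\,ds=b\,\E f'(a+b\xi_1).
\end{equation}
Next, let $\ell$ be a linear form on $\R^r$ with positive coefficients, and let $\varphi\ge0$ be homogeneous of degree $\alpha$, with $\varphi e^{-\ell}$ integrable on $\R_+^r$. Differentiating $\int\varphi e^{-c\ell}=c^{-r-\alpha}\int\varphi e^{-\ell}$ at $c=1$ gives
\begin{equation}\label{euler}
\int_{\R_+^r}\ell\varphi e^{-\ell}=(r+\alpha)\int_{\R_+^r}\varphi e^{-\ell}.
\end{equation}

Let $x\ne0$, and let $A$ be the set of its $r$ positive coordinates. We have $u(t,x)=\E f(S_x)$, where
\[
f(s)=\Pp(tG_\kappa<s),\qquad f'(s)=\frac{t^{-\kappa}s^{\kappa-1}e^{-s/t}}{\Gamma(\kappa)}.
\]
Put $g(t,x):=\E f'(S_x)$. Let $\theta_j:=t/(t+x_{(j)})$, so that $\theta_1\le\dots\le\theta_n\le1$. Rescaling the exponential variables gives
\[
g(t,x)=\frac{t^{-\kappa}}{\Gamma(\kappa)}\,\theta_1\cdots\theta_r\;
\E\Bigl(\sum_{j\le r}\theta_jx_{(j)}\xi_j\Bigr)^{\kappa-1}.
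\]
The sum lies between $\theta_1x_{(1)}\xi_1$ and $\theta_1x_{(1)}\sum_{j\le n}\xi_j$. Since $\kappa-1>-1$, it follows that $g$ is finite and
\begin{equation}\label{g}
g(t,x)\asymp t^{-\kappa}(\theta_1x_{(1)})^{\kappa-1}\,\theta_1\cdots\theta_r,
\end{equation}
with constants depending only on $n$ and $\kappa$.

Applying (\ref{ibp}) to the variable $\xi_k$ yields
\begin{equation}\label{jump}
u(t,x)-u(t,x^k)=x_k\,g(t,x).
\end{equation}
We may differentiate $u$ under the expectation, because $sf'(s)$ is bounded and $\xi_k\le S_x/x_k$ for $k\in A$. By (\ref{euler}) with $\ell(v)=\sum_{k\in A}(1+x_k/t)v_k$ and $\varphi(v)=(\sum_{k\in A}x_kv_k)^{\kappa-1}$,
\begin{equation}\label{flow}
\Bigl(-\partial_t+\sum_{k\in A}\partial_{x_k}\Bigr)u(t,x)
=\E\Bigl[\Bigl(\frac{S_x}{t}+\sum_{k\in A}\xi_k\Bigr)f'(S_x)\Bigr]=(\kappa+r-1)\,g(t,x).
\end{equation}
Hence, for every nonempty $A\subset N$ and every state with positive ages,
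\begin{equation}\label{key}
L\bigl[u(t,x_A)\bigr]=\bigl(\kappa-\kappa_A(Z)\bigr)\,g(t,x_A).
\end{equation}

\medskip\noindent{\bf 1.} Let $O=\{|x|>K\}$. It is enough to find a function $h\ge0$, admissible in (\ref{dyn}), such that on $O$
\begin{equation}\label{need}
Lh\le0,\qquad\Bigl(\frac{x_{(1)}}{t+x_{(1)}}\Bigr)^\kappa\le h(t,x)\le u(t,x).
\end{equation}
Indeed, $x_{(1)}>K/n$ on $O$, so for $x\in O$ and $t<T$ formula (\ref{dyn}) gives
\[
\Bigl(\frac{K}{K+n(T-t)}\Bigr)^\kappa\,\Pp_Z(\tau_K>t)\le u(T,x).
\]
Letting $t\uparrow T$ proves (\ref{dom}), which is trivial for $x\notin O$. Then (\ref{mom}) follows from $\E G_\kappa^{-p}=\Gamma(\kappa-p)/\Gamma(\kappa)$.

In case (a), the function $h=u$ satisfies (\ref{need}) by (\ref{ub}) and (\ref{key}). In case (b) we apply $u$ only to the elements that are old enough, and average over the thresholds that decide which these are.

\smallskip\noindent\emph{Thresholds.} Fix $\delta>0$ with $\kappa+\delta<\kappa_*$. A number $\epsilon>0$, depending only on $n,\kappa,\delta$, will be chosen below. For every $b\ge0$ there is $a>b$ such that, for all nonempty $A$,
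\begin{equation}\label{ab}
\kappa_A(Z)\ge\kappa+\delta\quad\mbox{if }x_k\ge a\mbox{ for }k\in A\mbox{ and }x_k\le b\mbox{ for }k\notin A.
\end{equation}
Otherwise some escaping sequence would contradict the definition of $\kappa_*$.

Put $b_{n+1}=0$. For $r=n,n-1,\dots,1$, let $a_r$ correspond to $b=b_{r+1}$ in (\ref{ab}), and let $b_r=a_re^{1/\epsilon}$. Put $K_0=nb_1$. Let $\Theta_r\in[a_r,b_r]$ be independent random variables with distribution functions
\[
\chi_r(s)=1-\bigl(1-\epsilon\ln(s/a_r)\bigr)^n,\qquad a_r\le s\le b_r.
\]
Then $\Theta_1>\dots>\Theta_n>0$, and the right derivatives satisfy
\begin{equation}\label{chi}
s\chi_r'(s)\le n\epsilon\,(1-\chi_r(s))^{1-1/n},\qquad s>0,\quad 2\le r\le n.
\end{equation}

Let $R(x)$ be the largest $r\in\{0,\dots,n\}$ such that $x_{(j)}\ge\Theta_j$ for all $1\le j\le r$. With $\Theta_0=\infty$, define
\[
{\cal A}(x):=\{k:\ x_k\ge\Theta_{R(x)}\},\qquad h(t,x):=\E\,u(t,x_{{\cal A}(x)}).
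\]
If $R=R(x)<n$, then $x_{(R+1)}<\Theta_{R+1}<\Theta_R$. So ${\cal A}(x)$ consists of exactly the $R(x)$ oldest elements. For $K\ge K_0$ we have $x_{(1)}>b_1$ on $O$. Hence $R\ge1$ there, and both bounds on $h$ in (\ref{need}) hold.

Fix $t>0$ and $x\in O$ with positive coordinates. Let $A_r$ be the set of the $r$ oldest elements, and abbreviate
\[
u_r=u(t,x_{A_r}),\quad g_r=g(t,x_{A_r}),\quad\chi_j=\chi_j(x_{(j)}),\quad Q_r=\chi_1\cdots\chi_r,\quad w_r=Q_r-Q_{r+1},
\]
with $u_0=0$ and $Q_{n+1}=0$. Then $w_r=\Pp(R(x)=r)$ and
\[
h=\sum_{r=1}^nw_ru_r=\sum_{r=1}^nQ_r(u_r-u_{r-1}).
\]

\smallskip\noindent\emph{The generator.} If $y\le x$ coordinatewise, then $R(y)\le R(x)$. Thus $\Theta_{R(y)}\ge\Theta_{R(x)}$, and so ${\cal A}(y)\subset{\cal A}(x)$. In particular ${\cal A}(x^k)\subset{\cal A}(x)\setminus\{k\}$, and (\ref{jump}) gives
\[
h(t,x^k)-h(t,x)\le-x_k\sum_{r:\,k\in A_r}w_rg_r.
\]
The sets $A_r$ do not change between switches. By (\ref{jump}) and (\ref{flow}),
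\[
Dh=\sum_rw_r(\kappa+r-1)g_r+J,\qquad J:=\sum_r(DQ_r)\,x_{(r)}g_r\ge0.
\]
Since $Dh\ge0$ and the functions $\chi_r$ are Lipschitz, $h$ is admissible in (\ref{dyn}).

If $w_r>0$, the ages in $A_r$ are at least $a_r$ and the other ages are at most $b_{r+1}$. So (\ref{ab}) applies, and
\begin{equation}\label{HJ}
Lh\le\sum_rw_r\bigl(\kappa-\kappa_{A_r}(Z)\bigr)g_r+J\le-\delta H+J,\qquad H:=\sum_rw_rg_r.
\end{equation}

\smallskip\noindent\emph{The error term.} We show that $J\le C\epsilon H$. In this paragraph all constants depend only on $n$ and $\kappa$. On $O$ we have $\chi_1=1$ and $\chi_1'=0$, so $DQ_r\le\sum_{j=2}^r\chi_j'Q_{j-1}$. By (\ref{g}), $x_{(r)}g_r\le Cx_{(j)}g_j$ for $r\ge j$. Together with (\ref{chi}) this gives
\begin{equation}\label{J}
J\le C\epsilon\sum_{j=2}^n(1-\chi_j)^{1-1/n}Q_{j-1}g_j.
\end{equation}
Fix $j\ge2$. Again by (\ref{g}), $g_{j-1}\ge cg_j/\theta_j$, and $g_r\ge c\theta_j^{n-1}g_j$ for all $r\ge j-1$. Also $w_{j-1}=(1-\chi_j)Q_{j-1}$ and $\sum_{r\ge j-1}w_r=Q_{j-1}$. Therefore
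\[
H\ge c\,\theta_j^{-1}(1-\chi_j)Q_{j-1}g_j\qquad\mbox{and}\qquad H\ge c\,\theta_j^{n-1}Q_{j-1}g_j.
\]
In the geometric mean of these bounds with weights $1-1/n$ and $1/n$, the factor $\theta_j$ cancels:
\[
H\ge c\,(1-\chi_j)^{1-1/n}Q_{j-1}g_j.
\]
By (\ref{J}), $J\le C\epsilon H$. With $\epsilon=\delta/C$, inequality (\ref{HJ}) gives $Lh\le0$. This proves part~1.

\medskip\noindent{\bf 2.} For $K\ge K_0$ the tail bound follows from (\ref{dom}) and (\ref{ub}). Let $K<K_0$ and $d=K/n$. Define
\[
\sigma_1=\tau_{K_0},\qquad\sigma_{l+1}=\inf(t\ge\sigma_l+d:\ |X_t|\le K_0).
\]
On $[\sigma_l,\sigma_l+d]$ we have $|X_t|\le K_0+K$. Part~1 and the strong Markov property give
\[
\Pp_Z(\sigma_{l+1}-\sigma_l>t\mid{\cal F}_{\sigma_l})\le Ct^{-\kappa},\qquad t>0.
\]
Call trial $l$ successful if every element switches during $(\sigma_l,\sigma_l+d]$. In that case $\tau_K\le\sigma_l+d\le\sigma_{l+1}$. By (A2) and the Poisson construction, the probability of success given ${\cal F}_{\sigma_l}$ is at least $q=(1-e^{-cd})^n>0$.

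Let $\nu$ be the first successful trial. The event $\{\nu\ge l\}$ belongs to ${\cal F}_{\sigma_l}$ and has probability at most $(1-q)^{l-1}$. Since $\sum_{l\ge1}1/(l(l+1))=1$, we get, uniformly in $Z$,
\begin{align}
\Pp_Z(\tau_K-\tau_{K_0}>t)&\le\sum_{l\ge1}\Pp_Z\Bigl(\nu\ge l,\ \sigma_{l+1}-\sigma_l>\frac{t}{l(l+1)}\Bigr)\nonumber\\
&\le Ct^{-\kappa}\sum_{l\ge1}(1-q)^{l-1}\bigl(l(l+1)\bigr)^\kappa\le C't^{-\kappa}.\label{tight}
\end{align}
With part~1 this proves the tail bound in (\ref{any}). The moment bound follows by integration.

\medskip\noindent{\bf 3.} We use the standard cycle construction \cite{Kh}. Consider the following paths on $[0,1]$. During $(0,1/2)$ each initially working element switches once and the others do not switch. During $(1/2,1)$ every element switches once. By (A1) and (A2), the joint density of these switching times is bounded below, uniformly over initial states in a bounded set. Hence, on every bounded set of initial states,
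\begin{equation}\label{minor}
\Pp_Z(Z_1\in\cdot)\ge c\,\mathfrak m(\cdot),
\end{equation}
where $\mathfrak m$ is the uniform distribution on $\{0\}^n\times(0,1/2)^n$.

Let $\rho=\inf(t\ge1:|X_t|\le1)$. By (\ref{minor}), the kernel $\Pp_Z(Z_\rho\in\cdot)$ on $\{|x|\le1\}$ satisfies Doeblin's condition. So it has an invariant probability $\mu$, and $\E_\mu\rho<\infty$ by part~2. Put $\pi(f)=\E_\mu\int_0^\rho f(Z_s)\,ds/\E_\mu\rho$. Since $Z_\rho$ has law $\mu$, for bounded $f$ we have
\[
\E_\mu\int_0^\rho f(Z_{s+t})\,ds-\E_\mu\int_0^\rho f(Z_s)\,ds
=\E_\mu\int_\rho^{\rho+t}f(Z_s)\,ds-\E_\mu\int_0^tf(Z_s)\,ds=0.
\]
Thus $\pi$ is stationary.

If there were two stationary distributions, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. By (\ref{minor}) both would dominate a positive multiple of $\mathfrak m$, which is impossible. \hfill$\square$

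\begin{remark}
The variable $s/G_\kappa$ is the hitting time of zero for a squared Bessel process of dimension $2-2\kappa$, started at $s$ and run at half speed. So (\ref{dom}) compares the system with this diffusion started at $S_x$. This interpretation is not used in the proofs.
\end{remark}

\section{Lower bounds and the limit law}

Fix $B\subset N$ and $1\le r\le\#B$. Let $I(x)$ be the set of the $r$ oldest elements of $B$. The choice $r=\#B$ gives a fixed group, and $B=N$ gives the $r$ oldest elements of the system. Consider the condition, for some $K_0>0$,
\begin{equation}\label{up}
\kappa_{I(x)}(Z)\le\kappa\qquad\mbox{whenever }|x_{I(x)}|>K_0.
\end{equation}

\begin{theorem}\label{T2}
1. (Case $\kappa>0$) Under (\ref{up}), for $K\ge K_0$ and $s,t>0$,
\begin{equation}\label{lower}
\Pp_Z(\tau_K>t)\ge u_\kappa(t+s,x_{I(x)})-C(n,\kappa)(K/s)^\kappa.
\end{equation}
Moreover, for every $K>0$ and $|x|>K$ we have $\liminf_{t\to\infty}t^\kappa\Pp_Z(\tau_K>t)>0$, and hence $\E_Z\tau_K^\kappa=\infty$.

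\medskip
2. (Case $\kappa<0$) Under (\ref{up}), $\Pp_Z(\tau_K=\infty)>0$ for every $K>0$ and $|x|>K$.

\medskip
3. (Limit law) Let (A2) hold, $\kappa>0$ and $\limsup_{|x|\to\infty}\kappa_N(Z)\le\kappa$. Suppose that $\liminf_{|x|\to\infty}\kappa_N(Z)\ge\kappa$ or $\kappa_*\ge\kappa$. Fix $K>0$. If the initial states satisfy $|x|\to\infty$ and $x/|x|\to\alpha$, then $\tau_K/|x|$ converges in distribution to $\zeta_\kappa(\alpha)$, together with all moments of order $0<p<\kappa$.
\end{theorem}

\noindent{\bf Proof.} In steps 1 and 2 we first take $K\ge K_0$ and $O=\{|x_{I(x)}|>K\}$. The exit time $\sigma$ from $O$ satisfies $\sigma\le\tau_K$.

\medskip\noindent{\bf 1.} Let $h(t,x)=u(t,x_{I(x)})$. By symmetry and monotonicity, $h$ is the maximum of $u(t,x_A)$ over the $r$-element sets $A\subset B$. So $h(t,x^k)\ge u(t,(x^k)_{I(x)})$. As $I(x)$ is constant between switches, (\ref{key}) and (\ref{up}) give $Lh\ge0$ on $O$. Formula (\ref{dyn}) with $T=t+s$ yields
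\[
u(t+s,x_{I(x)})\le\Pp_Z(\sigma>t)+\sup_{|y|\le K}u(s,y),
\]
and (\ref{lower}) follows from (\ref{ub}). Taking $s=t$ and using (\ref{ub}) again,
\[
\liminf_{t\to\infty}t^\kappa\Pp_Z(\tau_K>t)\ge\Bigl(\frac12\max_{k\in B}x_k\Bigr)^\kappa-CK^\kappa.
\]
This is positive when $\max_{k\in B}x_k$ is large.

For arbitrary $K>0$ use $\tau_K\ge\tau_{K\vee K_0}$. By (A1), there is a positive probability of no switch during any fixed time. So from any state with $|x|>K$ the process can make all ages large before time $\tau_K$. The Markov property extends the conclusion to all such states.

\medskip\noindent{\bf 2.} Here $r\ge2$, because $\kappa_A\ge0$ for one-element sets $A$. Let $q=\min(-\kappa,1/2)$ and $v(x)=\E S_x^{-q}$, with $v(0)=\infty$. Convexity of $s^{-q}$ gives
\[
|x|^{-q}\le v(x)\le\Gamma(1-q)|x|^{-q}.
\]
Let $\#A=r$, let all ages be positive, and put $m=\E S_{x_A}^{-q-1}$. It is finite because $q+1<2\le r$. By (\ref{ibp}) and (\ref{euler}),
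\[
v((x^k)_A)-v(x_A)=qx_km\quad(k\in A),\qquad D[v(x_A)]=-q(r-1-q)m.
\]
Thus $L[v(x_A)]=q(\kappa_A(Z)+q)m$.

Put $h(x)=\min\bigl(v(x_{I(x)}),\Gamma(1-q)K^{-q}\bigr)$. On $O$ we have $h(x)=v(x_{I(x)})$. Since $v$ is symmetric and nonincreasing, $h(x^k)\le v((x^k)_{I(x)})$. Hence $Lh\le0$ on $O$. Outside $O$ we have $h\ge K^{-q}$, so (\ref{dyn}) gives
\[
\Pp_Z(\sigma<\infty)\le\Gamma(1-q)\bigl(K/|x_{I(x)}|\bigr)^q.
\]
This is less than one for large ages. The extension to all $K>0$ and $|x|>K$ is as in step~1.

\medskip\noindent{\bf 3.} Take $0<\kappa'<\kappa<\kappa''$ and $t>0$. Theorem~\ref{T1} applies with $\kappa'$. By (\ref{dom}) and (\ref{tight}),
\[
\limsup\Pp_Z(\tau_K>t|x|)\le u_{\kappa'}(t,\alpha).
\]
Condition (\ref{up}) holds with $\kappa''$, $I(x)=N$ and some $K_0\ge K$. Apply (\ref{lower}) to $\tau_{K_0}\le\tau_K$, at time $t|x|$ and with $s=|x|^{1/2}$. This gives
\[
\liminf\Pp_Z(\tau_K>t|x|)\ge u_{\kappa''}(t,\alpha).
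\]
Now let $\kappa',\kappa''\to\kappa$. The moments converge because (\ref{any}), with $p<\kappa'<\kappa$, gives uniform integrability. \hfill$\square$

\begin{remark}
Theorems \ref{T1} and \ref{T2} determine the critical moment in the following models. Here $p>0$ and $|x|>K>0$.
\begin{itemize}
\item Shared load. Let (A2) hold and $\sum_kx_k\lambda_k(Z)=\gamma$ for all large $|x|$. Then $\E_Z\tau_K^p<\infty$ if and only if $p<\kappa:=\gamma-n+1$. If $\kappa>0$, the tail of $\tau_K$ has exact order $t^{-\kappa}$, and (\ref{mom}) is asymptotically an equality as $|x|\to\infty$.
\item Priority by age. Let the $r$th oldest element have intensity $\gamma_r/(1+x_{(r)})$, with $\gamma_r>0$. Then $\E_Z\tau_K^p<\infty$ if and only if $p<\min_r(\gamma_1+\dots+\gamma_r-r+1)$.
\item Individual lower bounds. Given $\gamma_k>0$, the moment $\E_Z\tau_K^p$ is finite for all systems with $\lambda_k\ge\gamma_k/(1+x_k)$ if and only if $p$ is less than the minimum in (\ref{env}). Necessity follows from the system with equalities.
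\end{itemize}
\end{remark}

\section{The system with a warm reserve}

We return to the model of \cite{V}, and also estimate the tail at the critical exponent.

\begin{theorem}\label{T3}
Let $n=2$, and assume (A1) and (\ref{low}) with $\gamma>0$. Let $K>0$ and $p_*=\min(\gamma,2\gamma-1)$. The constants below depend only on $\gamma$, $K$ and $p$.

\medskip
1. (Moments) If $0<p<p_*$, then $\E_Z\tau_K^p\le C(1+|x|)^p$. If $\gamma>1$, there is exactly one stationary distribution.

\medskip
2. (Critical tail) For all $Z$ and $t>0$,
\[
\Pp_Z(\tau_K>t)\le
\begin{cases}
C\bigl((1+|x|)/t\bigr)^{p_*},&\gamma>1/2,\ \gamma\ne1,\\[2pt]
C\ln(2+|x|)/\ln(2+t),&\gamma=1/2.
\end{cases}
\]

3. (Sharpness) Suppose that equality holds in (\ref{low}), and let $|x|>K$. Then $\E_Z\tau_K^p=\infty$ for every positive $p\ge p_*$. If $\gamma>1/2$, then $\liminf_{t\to\infty}t^{p_*}\Pp_Z(\tau_K>t)>0$. If $\gamma<1/2$, then $\Pp_Z(\tau_K=\infty)>0$. If $\gamma\le1$, there is no stationary distribution. Finally, $\E_Z\tau_K^p\ge c(1+|x|)^p$ for $p>0$ and $|x|>2K$.
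\end{theorem}

\noindent{\bf Proof.} Write $\tau=\tau_K$ and $V=1+|x|$.

\medskip\noindent{\bf 1.} Assumption (A2) holds, and $\kappa_*\ge p_*$ by (\ref{env}). Apply Theorem~\ref{T1}(b). The thresholds in (\ref{ab}) and the success probability in (\ref{tight}) can be chosen using (\ref{low}) alone, so the constants are uniform over the class.

\medskip\noindent{\bf 2.} First let $\gamma>1$ and $\psi(x)=\sum_k(1+x_k)^\gamma$. By (\ref{low}),
\[
L\psi\le\sum_k\frac{\gamma}{1+x_k}\le2\gamma.
\]
So (\ref{dyn}) and part~1 with $p=1$ give $\E_Z\psi(X_{t\wedge\tau})\le CV^\gamma$. Part~1 also gives, for all initial states,
\[
\Pp_Z(\tau>t)\le CV/t\le2^{-\gamma-1}+C'\psi(x)t^{-\gamma}.
\]
By the Markov property at time $t$,
\[
\Pp_Z(\tau>2t)\le2^{-\gamma-1}\Pp_Z(\tau>t)+CV^\gamma t^{-\gamma}.
\]
Thus $F(t)=t^\gamma\Pp_Z(\tau>t)$ satisfies $F(2t)\le F(t)/2+CV^\gamma$, and $F\le1$ on $(0,1]$. Iteration gives $F\le CV^\gamma$.

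Now let $1/2\le\gamma<1$. We reduce to independent elements and then use an occupation-time inequality as in \cite[Lemma 4.3]{AB}. Let $Y$ be the age process with intensities $\gamma/(1+y_k)$, built from the same $\Pi_k$ as $X$. Its coordinates are independent. As long as $X\le Y$, every reset of a coordinate of $Y$ also resets that coordinate of $X$. So $X_0\le Y_0$ implies $X_t\le Y_t$ for all $t$. The same holds for two copies of $Y$.

Let $r_a(t)$ be the probability that a coordinate of $Y$ started at $a$ is at most $K/2$ at time $t$. The comparison gives $r_a\le r_0$, and then the Markov property shows that $r_0$ is nonincreasing. Conditioning on the first reset,
\begin{equation}\label{ra}
r_a(t)\ge r_0(t)\Bigl(1-\Bigl(\frac{1+a}{1+a+t}\Bigr)^\gamma\Bigr).
\end{equation}
By the renewal equation,
\[
\int_0^\infty e^{-st}r_0(t)\,dt=\frac{\int_0^{K/2}e^{-st}(1+t)^{-\gamma}\,dt}{s\int_0^\infty e^{-st}(1+t)^{-\gamma}\,dt}\sim cs^{-\gamma},\qquad s\downarrow0.
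\]
A nonnegative monotone function with such a Laplace transform is asymptotic to $ct^{\gamma-1}/\Gamma(\gamma)$ \cite[XIII.5, Theorem 4]{F}. Hence $r_0(t)\asymp(1+t)^{\gamma-1}$.

Take $Y_0=x$, and let $\sigma\ge\tau$ be the hitting time of $[0,K/2]^2$ by $Y$. The strong Markov property bounds the mean time spent in this square:
\[
\int_0^tr_{x_1}(s)r_{x_2}(s)\,ds\le\Pp(\sigma\le t)\int_0^tr_0(s)^2\,ds.
\]
Put $\Phi(t)=\int_0^t(1+s)^{2\gamma-2}ds$. By (\ref{ra}),
\[
\Pp_Z(\tau>t)\le\frac{2\int_0^\infty r_0(s)^2\min(1,(V/s)^\gamma)\,ds}{\int_0^tr_0(s)^2\,ds}
\le C\,\frac{\Phi(V)+V^{2\gamma-1}}{\Phi(t)}\le C'\,\frac{\Phi(V)}{\Phi(t)}.
\]
For $t\ge1$ we have $\Phi(t)\asymp t^{2\gamma-1}$ if $\gamma>1/2$, and $\Phi(t)\asymp\ln(2+t)$ if $\gamma=1/2$. For $t<1$ the claimed bounds are trivial.

\medskip\noindent{\bf 3.} In all states $\kappa_{\{1\}}\le\gamma$ and $\kappa_{\{1,2\}}\le2\gamma-1$. So the first three assertions follow from Theorem~\ref{T2}.

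If $\gamma\le1$, the switches of the first element form a renewal process with infinite mean. Their number up to time $t$ is $o(t)$ almost surely, and so is the time spent in $\{x_1\le a\}$, for each $a$. A stationary distribution would give zero mass to all these sets, so none exists.

Finally, if $|x|>2K$, then $x_{(1)}>K$. With probability $2^{-\gamma}$ the oldest element does not switch during the time $1+x_{(1)}\ge V/2$, and in that case $\tau\ge V/2$. \hfill$\square$

\subsection*{Note on the remaining cases}

For $\gamma=1$, Theorem~\ref{T3} determines which moments are finite, but not the exact order of the tail. The borderline value $\kappa=0$ is treated only for the class (\ref{low}). For an individual system, $\kappa_*$ is a lower bound for the critical moment, and we do not claim that the two always agree. Rates of convergence to the stationary distribution are not studied here.

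\end{document}
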